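# On duality gap for cones with polyhedral faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A closed convex cone has property (B) of Shapiro and Nemirovski if dual linear conic problems over it have equal values whenever both are feasible. Zălinescu showed that (B) can fail when all nontrivial faces of the cone are polyhedral, and asked whether it holds when those of the dual cone are polyhedral too. We prove that a proper cone of the latter kind in $\mathbb R^n$, $n\ge4$, has (B) if and only if it is polyhedral near every nonzero point where two distinct nontrivial exposed faces meet. In particular, the answer is negative.

We then determine the facial structures compatible with (B) for proper, semialgebraic, facially exposed cones with polyhedral nontrivial faces. The nontrivial faces of dimension at least two must be those of a subcomplex of the boundary of a polyhedral cone, and every subcomplex is realized by a spectrahedral cone with (B). We also show that (B) passes from a pointed hyperbolicity cone to its derivative cones. Thus the hyperbolicity cones of all elementary symmetric polynomials have (B).

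**Key words:** Linear conic problems, duality gap, polyhedral faces, hyperbolicity cones.

## 1 Introduction

Let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^+:=\{y\mid\langle x,y\rangle\ge0\ \forall x\in K\}$. As in [15], a pair of dual linear conic problems, both feasible, can be written as

(P) $\min\ \langle x,\bar y\rangle$ s.t. $x\in\bar x+M$, $x\in K$,

(D) $\max\ \langle\bar x,\bar y-y\rangle$ s.t. $y\in\bar y+M^\perp$, $y\in K^+$,

where $M$ is a linear subspace, $\bar x\in K$ and $\bar y\in K^+$. Their values $v_P$ and $v_D$ satisfy

$$v_P-v_D=\inf\{\langle x,y\rangle\mid x\in K\cap(\bar x+M),\ y\in K^+\cap(\bar y+M^\perp)\}.\tag{1}$$

Following Shapiro and Nemirovski [13], $K$ has *property (B)* if $v_P=v_D$ for all such $M,\bar x,\bar y$.

We call $K$ *proper* if it is pointed and has nonempty interior, and *facially exposed* if all its faces are exposed. A face of a proper cone is *nontrivial* if it differs from $\{0\}$ and $K$. We write $\mathcal F(K)$ for the family of nontrivial faces of dimension at least two.

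Property (B) is known to hold when $K$ is polyhedral, when $n\le3$, and when $\mathcal F(K)$ or $\mathcal F(K^+)$ is empty; see [13] and [15, Prop. 2]. An example of a nonpolyhedral cone with (B), polyhedral nontrivial faces and $\mathcal F(K)\neq\emptyset$ is given in [13]. Shapiro conjectured that (B) is equivalent to the polyhedrality of all nontrivial faces. Zălinescu [15] disproved both implications. His cone with a gap has a nonpolyhedral nontrivial dual face, which led to the following question [15, Problem 7]: does (B) hold if all nontrivial faces of both $K$ and $K^+$ are polyhedral? The preprint [6] claims a positive answer.

In this note we determine how much of the "if" part of Shapiro's conjecture can be saved. In Section 3 we characterize (B) for the proper cones in Zălinescu's problem (Theorem 5). The answer to the problem is negative in every dimension $n\ge4$. Indeed, if such a cone is semialgebraic and facially exposed, then it has a gap unless it is polyhedral or $\mathcal F(K)=\emptyset$ (Corollary 6). So in this class the known sufficient conditions cannot be improved at all.

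Many more cones have (B) once nonpolyhedral dual faces are allowed. In Section 4 we show that differentiating a hyperbolic polynomial with a pointed cone creates no new gaps (Theorem 9). In Section 5 we find all the families $\mathcal F(K)$ which occur for proper, semialgebraic, facially exposed cones with polyhedral nontrivial faces and (B) (Theorem 11).

Several tools come from earlier work. The link between finite gaps and the failure of strict complementarity in the homogeneous problems is due to Tunçel and Wolkowicz [14]. Tangent cone conditions related to (2) below appear in Pataki's work on closed linear images [7] and in the tangential exposure of Roshchina and Tunçel [11]. The faces of derivative cones were described by Renegar [9], and derivative cones of polyhedral cones were studied further in [3, 12, 16]. To our knowledge, property (B) has not been established for these cones before.

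## 2 Conditions for no duality gap

We write $\operatorname{lin}K:=K\cap(-K)$ and use $\operatorname{ri}$ for the relative interior. For $u\in K$ and $w\in K^+$ we set

$$K_w:=K\cap w^\perp,\qquad K^+_u:=K^+\cap u^\perp,\qquad T_uK:=\operatorname{cl}(K+\mathbb Ru)=(K_u^+)^+.$$

Note that $K+\mathbb Ru$ is the cone of feasible directions of $K$ at $u$.

**Lemma 1** *Let $K$ be a closed convex cone, $\bar x\in K$, $\bar y\in K^+$ and $N:=M\cap\bar y^\perp$.*

(a) *If $K\cap N$ is a linear space, then $v_P=v_D$.*

(b) *If $K$ is proper and $v_P>v_D$, then $\langle\bar x,\bar y\rangle>0$, $K\cap N\ne\{0\}$, and some nonzero $w\in K^+$ is orthogonal to $M$ and to $\bar x$.*

Proof. (a) Passing to the quotient by $K\cap N$ changes neither value, so we may assume that $K\cap N=\{0\}$. This is the recession cone of the nonempty sublevel sets of (P). Hence the solution set of (P) is nonempty and bounded, which implies $v_P=v_D$ by [15, Prop. 1].

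(b) The first assertion follows from (1) and the second from (a). Since (1) is symmetric, the third follows by applying (a) to $K^+,M^\perp,\bar y,\bar x$. □

Let $K$ be proper, and let $u\in K$, $w\in K^+$ be nonzero and orthogonal. We call the pair $(u,w)$ *linked* if $\langle x,y\rangle>0$ for some $x\in K_w$ and $y\in K_u^+$. Equivalently, $u$ belongs to an exposed face of $K$ strictly contained in $K_w$; one such face is $K_{w+y}$.

We call $u$ a *branch point* if $(u,w)$ is linked for some $w$. Thus the branch points are the nonzero points which lie in two distinct nontrivial exposed faces.

**Proposition 2** *If a proper cone $K$ has property (B), then every linked pair $(u,w)$ satisfies*

$$T_uK\cap w^\perp=\operatorname{cl}(K_w+\mathbb Ru).\tag{2}$$

Proof. The inclusion $\supset$ is clear. Let $P$ be the right-hand side, and suppose that $z\in(T_uK\cap w^\perp)\setminus P$. Take $\bar x\in K_w$ and $\bar y\in K_u^+$ with $\langle\bar x,\bar y\rangle=1$, and rescale $z$ so that $\langle z,\bar y\rangle<1$. Put $M:=\operatorname{span}\{u,z-\bar x\}\subset w^\perp$.

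If $\bar x+t(z-\bar x)+su$ is feasible for (P), then it lies in $K_w$, and so $\bar x+t(z-\bar x)\in P$. The numbers $t$ with the latter property form a closed interval which contains $0$ but not $1$. If $t_0<1$ is its right endpoint, then

$$v_P\ge1+t_0(\langle z,\bar y\rangle-1)>\langle z,\bar y\rangle.$$

If $y$ is feasible for (D), then $y\in K_u^+$, whence $\langle z,y\rangle\ge0$. It follows that

$$\langle\bar x,\bar y-y\rangle=\langle z,\bar y-y\rangle\le\langle z,\bar y\rangle.$$

So $v_D<v_P$, a contradiction. □

**Proposition 3** *Let $K$ be a proper cone whose nontrivial faces are polyhedral. Then $K$ has property (B) if and only if*

$$T_uK\cap w^\perp\subset K+\mathbb Ru\quad\text{for every linked pair }(u,w).\tag{3}$$

Proof. The cone $K_w+\mathbb Ru=(K+\mathbb Ru)\cap w^\perp$ is polyhedral, hence closed. So necessity follows from Proposition 2.

Assume (3), and suppose that $v_P>v_D$ for some data. Take $N$ and $w$ as in Lemma 1, and take $u\in\operatorname{ri}(K\cap N)$. Then $u\ne0$, and the vectors $\bar x,\bar y$ show that $(u,w)$ is linked. Set

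$$P:=K_w+\mathbb Ru,\qquad Q:=K_u^++\mathbb Rw.$$

By (3), $Q^+=T_uK\cap w^\perp=P$. Hence $\operatorname{cl}Q=P^+$ and $\operatorname{ri}P^+\subset Q$.

By the choice of $u$, the cone $P\cap N=(K\cap N)+\mathbb Ru$ is a linear space. Therefore $N^\perp$ meets $\operatorname{ri}P^+$. Otherwise, separation [10, Th. 11.2] would give $z\in N$ strictly positive on $\operatorname{ri}P^+$, so that $z\in P$ and $-z\notin P$.

Now $N^\perp=M^\perp+\mathbb R\bar y$ and $\bar y\in P^+$. Adding a large multiple of $\bar y$ to a point of $N^\perp\cap\operatorname{ri}P^+$ and rescaling, we obtain

$$y_1\in(\bar y+M^\perp)\cap\operatorname{ri}P^+.$$

Since $P$ is polyhedral, linear programming duality gives $x\in P\cap(\bar x+M)$ and $y_0\in P^+\cap(\bar y+M^\perp)$ with $\langle x,y_0\rangle=0$. For $t\in(0,1)$ the point $y_t:=(1-t)y_0+ty_1$ belongs to $Q$. Choose $\alpha,\beta_t\in\mathbb R$ with $x+\alpha u\in K$ and $y_t+\beta_tw\in K^+$. These two points are feasible in (1), because $u\in M$ and $w\in M^\perp$. Since $x\perp w$, $y_t\perp u$ and $u\perp w$, their scalar product is $t\langle x,y_1\rangle$. Letting $t\to0$ gives $v_P=v_D$, a contradiction. □

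The next result does not require polyhedral faces.

**Proposition 4** *If a proper, semialgebraic, facially exposed cone $K$ has property (B), then $\mathcal F(K)$ is finite.*

Proof. Let $F=K_w\in\mathcal F(K)$, and let $u$ generate an extreme ray of $F$. This ray is exposed in $K$, so $(u,w)$ is linked. Since $w$ vanishes on $\operatorname{lin}T_uK$, Proposition 2 gives

$$\operatorname{lin}T_uK\subset\operatorname{span}F.\tag{4}$$

Suppose that infinitely many members of $\mathcal F(K)$ have dimension $k$. A face is determined by its span, so their spans form an infinite semialgebraic subset of the Grassmannian. This subset contains a semialgebraic arc.

We now use semialgebraic choice and the piecewise smoothness of semialgebraic maps [4]. They give pairwise distinct faces $F_t\in\mathcal F(K)$, with $t$ in an open interval, and $C^1$ maps $u_1,\dots,u_k$ such that $u_1(t),\dots,u_k(t)$ generate extreme rays of $F_t$ and form a basis of $\operatorname{span}F_t$.

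Each curve $u_i$ lies in $K$, so $\pm u_i'(t)\in T_{u_i(t)}K$. By (4), $u_i'(t)\in\operatorname{span}F_t$. Hence $\omega:=u_1\wedge\dots\wedge u_k$ satisfies $\omega'(t)\in\mathbb R\omega(t)$. It follows that $\operatorname{span}F_t$ is constant, a contradiction. □

## 3 The answer to Zălinescu's problem

We say that $K$ is *polyhedral near* $u\in K$ if it coincides with a polyhedral cone on a neighborhood of $u$. This holds if and only if $K+\mathbb Ru$ is polyhedral. For the less obvious implication, take generators $d_1,\dots,d_s$ of $K+\mathbb Ru$ with $u+d_i\in K$. Then $u+\operatorname{conv}\{0,d_1,\dots,d_s\}\subset K$ is a neighborhood of $u$ in $K+\mathbb Ru$. A *facet* is a face of codimension one.

**Theorem 5** *Let $n\ge4$, and let $K\subset\mathbb R^n$ be a proper cone such that all nontrivial faces of $K$ and $K^+$ are polyhedral. Then $K$ has property (B) if and only if it is polyhedral near each of its branch points.*

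Proof. If $K+\mathbb Ru$ is closed for every branch point $u$, then (3) holds, and so does (B).

Conversely, assume (B). Consider first a branch point $u$ which generates an extreme ray. Put $R:=K+\mathbb Ru$ and $T:=T_uK$. The cone $T$ is polyhedral because $K_u^+$ is. We claim that

$$\text{a facet of }T\text{ which meets }R\setminus\operatorname{lin}T\text{ is contained in }R.\tag{5}$$

Write the facet as $T\cap w^\perp$ with $0\ne w\in K_u^+$. Suppose that it contains $x+\alpha u\notin\operatorname{lin}T$, where $x\in K$. Then $x\in K_w$ and $x\notin\operatorname{lin}T=(K_u^+)^\perp$. So $(u,w)$ is linked, and (5) follows from (3).

As $u$ is a branch point, the boundary of $T$ meets $K\setminus\operatorname{lin}T$. By (5), some facet of $T$ lies in $R$, and therefore $\operatorname{lin}T\subset R\cap(-R)$. If $d\in R\cap(-R)$, then $u\pm\varepsilon d\in K$ for small $\varepsilon>0$, so $d\in\mathbb Ru$ by extremality. Thus $\operatorname{lin}T=\mathbb Ru$.

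Consequently $T/\mathbb Ru$ is a cone over a polytope of dimension $n-2\ge2$. The boundary of this polytope is connected. So any two facets of $T$ are joined by a chain of facets in which consecutive members meet outside $\mathbb Ru$. By (5), all facets of $T$ lie in $R$. Since also $\operatorname{int}T\subset R$, the cone $R=T$ is polyhedral.

Now let $u$ be any branch point, let $F$ be the smallest face containing it, and let $u_0$ generate an extreme ray of $F$. Every face containing $u$ contains $u_0$, so $u_0$ is a branch point. Hence

$$K+\mathbb Ru=K+\operatorname{span}F=(K+\mathbb Ru_0)+\operatorname{span}F$$

is polyhedral. □

**Corollary 6** *Let $K$ be as in Theorem 5 and semialgebraic. Then $K$ has property (B) if and only if it is polyhedral or has no branch points. If $K$ is also facially exposed, then it has (B) if and only if it is polyhedral or $\mathcal F(K)=\emptyset$.*

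Proof. Sufficiency follows from Theorem 5. Assume that $K$ has (B) and has a branch point. Since $K$ is polyhedral near that point, some facet of $K$ contains it.

Let $F$ be any facet containing a branch point $u$. Then $u$ is on the relative boundary of $F$. Because $K$ is polyhedral near $u$, every facet $G$ of $F$ through $u$ lies in a second facet of $K$. So all nonzero points of $G$ are branch points. As $\dim F\ge3$, any two facets of $F$ are joined by a chain in which consecutive members share a nonzero point. Repeating the argument along such chains, we find that all nonzero relative boundary points of $F$ are branch points.

Let $\Omega$ be the union of the facets of $K$ which contain a branch point, with the origin removed. The preceding paragraph and Theorem 5 show that $\Omega$ is open in $\operatorname{bd}K\setminus\{0\}$.

The facets of $K$ have disjoint nonempty interiors in $\operatorname{bd}K$, so there are at most countably many. Their unit normals form a semialgebraic set, so there are finitely many. Hence $\Omega$ is also closed in the connected set $\operatorname{bd}K\setminus\{0\}$. Thus $\operatorname{bd}K$ is a finite union of facets, and $K$ is polyhedral.

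Finally, a facially exposed proper cone has a branch point exactly when $\mathcal F(K)\neq\emptyset$. □

**Example 7** For $n\ge4$ consider

$$K:=\{(t,\xi,s)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R\mid\|\xi\|\le t,\ \|(\xi,s)\|\le\sqrt2\,t\}.$$

Its base is the intersection of a cylinder and a ball, whose boundary faces are points and segments. At a nonzero boundary point $u$, the cone $K_u^+$ is generated by at most two normals. So all nontrivial faces of $K$ and $K^+$ have dimension at most two, and hence are polyhedral.

Let $e_1,e_2\in\mathbb R^{n-2}$ be orthonormal, and put

$$u:=(1,e_1,1),\quad h:=(1,e_1-e_2,0),\quad M:=\operatorname{span}\{u,h\},$$
$$\bar x:=(1,e_1,0)\in K,\quad\bar y:=(2,-e_1,-1)\in K^+,\quad w:=(1,-e_1,0)\in K^+.$$

A feasible point of (P) is orthogonal to $w$, which forces $\xi=te_1$. It therefore has the form $\bar x+\alpha u$, and $v_P=1$.

A feasible point $y$ of (D) belongs to $K_u^+$, so $y=\alpha w+\beta\bar y$. The equation $\langle h,y-\bar y\rangle=0$ gives $\beta=1$. Hence $v_D=0$.

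This answers [15, Problem 7] in the negative and contradicts [6, Th. 5]. That statement is deduced from [6, Th. 2], whose proof applies the formula for the dual of an intersection of closed cones to a cone of feasible directions, which need not be closed.

**Example 8** Semialgebraicity cannot be omitted from Corollary 6. Let $g$ be the piecewise affine function interpolating $t^2$ at the integers, and let $f(\xi):=\sum_{i=1}^{n-2}g(\xi_i)$. With $a:=(0,0,1)$, consider the proper cone

$$K:=\mathbb R_+(\{1\}\times\operatorname{epi}f)\cup\mathbb R_+a.$$

It is polyhedral near each of its points outside $\mathbb R_+a$. Its nontrivial exposed faces are $\mathbb R_+a$ and cones over polytopes. Moreover, $K_a^+=\mathbb R_+(1,0,0)$, so $a$ is not a branch point. Hence Theorem 5 applies and $K$ has (B), although it has branch points and infinitely many facets.

## 4 Relations between hyperbolicity cones and their derivative cones

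Fix $e\in\mathbb R^n$. A homogeneous polynomial $p$ of degree $d\ge1$ with $p(e)>0$ is *hyperbolic* with respect to $e$ if, for every $x$,

$$p(x+te)=p(e)\prod_{i=1}^d(t+\lambda_i(x))$$

with real *eigenvalues* $\lambda_i(x)$. Its *hyperbolicity cone* is $C(p):=\{x\mid\lambda_i(x)\ge0\ \forall i\}$. We denote by $m_p(x)$ the number of zero eigenvalues of $x$, and by $p'$ and $p^{(k)}$ the derivatives of $p$ in the direction $e$. We use the following known facts.

**(H1)** [5, 9] The set $C(p)$ is a closed, convex, semialgebraic, facially exposed cone. Its interior consists of the points whose eigenvalues are all positive. For $k\le d-1$, the polynomial $p^{(k)}$ is hyperbolic and $C(p)\subset C(p^{(k)})$.

**(H2)** [9] For $1\le k\le d-2$, the cones $C(p)$ and $C(p^{(k)})$ have the same lineality space $S$. Every face $\Phi\ne C(p^{(k)})$ of $C(p^{(k)})$ with $\dim\Phi\ge\dim S+2$ is contained in $C(p)$. (One reduces to the pointed case by factoring out $S$, along which $p$ is constant.)

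**(H3)** [1] For $u\in\operatorname{bd}C(p)$, the lowest nonzero homogeneous part $p_u$ of $h\mapsto p(u+h)$ has degree $m_p(u)$ and is hyperbolic with respect to $e$.

We need three consequences. Let $\sigma_j$ be the $j$th elementary symmetric polynomial. Since $p^{(k)}(x)=k!\,p(e)\,\sigma_{d-k}(\lambda(x))$, for $x\in C(p)$ and $k\le d-1$ we have

$$x\in\operatorname{bd}C(p^{(k)})\iff m_p(x)>k.\tag{6}$$

Next, let $u\in\operatorname{bd}C(p)$ and $m:=m_p(u)$. As $t\downarrow0$, the polynomials $s\mapsto t^{-m}p(u+t(h+se))$ converge to $s\mapsto p_u(h+se)$. So $m$ eigenvalues of $u+th$ have the form $t\mu_i+o(t)$, where the $\mu_i$ are the eigenvalues of $h$ for $p_u$. The other eigenvalues stay positive. Hence $\operatorname{int}C(p_u)\subset C(p)+\mathbb Ru\subset C(p_u)$. Differentiating the Taylor expansion also gives $(p^{(k)})_u=(p_u)^{(k)}$ for $k<m$. Therefore

$$T_uC(p^{(k)})=C\big((p_u)^{(k)}\big)\qquad(0\le k<m_p(u)).\tag{7}$$

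Finally, if $C(p)$ is pointed and $1\le k\le d-2$, then

$$\mathcal F(C(p^{(k)}))=\{F\in\mathcal F(C(p))\mid m_p>k\text{ on }F\}.\tag{8}$$

The inclusion $\subset$ follows from (H2) and (6). Conversely, a member $F$ of the right-hand side lies in a nontrivial face $\Phi$ of $C(p^{(k)})$, by (6). By (H2), $\Phi\subset C(p)$. So $F$ is a face of $\Phi$, and hence of $C(p^{(k)})$.

The proof of the next theorem carries out facial reduction [2] on two dual problems simultaneously.

**Theorem 9** *Let $p$ be hyperbolic of degree at least three, with $K:=C(p)$ pointed, and let $K':=C(p')$. Suppose that $M$, $\bar x\in K'$ and $\bar y\in(K')^+$ give a positive duality gap over $K'$. Then $\bar x\in K$, $\bar y\in K^+$, and replacing $K'$ by $K$ changes neither $v_P$ nor $v_D$.*

Proof. The cone $K'$ is proper by (H2), and $\bar y\in(K')^+\subset K^+$. Take $N$ and $w$ from Lemma 1 applied to $K'$. Call a hyperbolic polynomial $q$ of degree at least two *admissible* if $K\subset C(q)$, $K'\subset C(q')$ and

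$$C(q)^+\cap N^\perp=K^+\cap N^\perp,\qquad C(q')^+\cap N^\perp=(K')^+\cap N^\perp.\tag{9}$$

Clearly $p$ is admissible. For admissible $q$ we have $w,\bar y\in C(q')^+$. Put

$$S_q:=\operatorname{lin}C(q'),\qquad\Phi_q:=C(q')\cap w^\perp.$$

The boundary face $\Phi_q$ contains $\bar x$, and $\bar x\notin S_q$ because $\langle\bar x,\bar y\rangle>0$. So $C(q')$ is not a half-space. Hence $\deg q\ge3$, and $S_q=\operatorname{lin}C(q)$ by (H2).

We claim that

$$\Phi_q\subset C(q).\tag{10}$$

The face $\Phi_p$ contains $\bar x$ and a nonzero point of $K'\cap N$. These vectors are linearly independent, so (H2) gives (10) for $q=p$. In particular $\bar x\in K$, and (P) has the same feasible set over $K$ and over $K'$. For general $q$, either $\dim\Phi_q\ge\dim S_q+2$ and (H2) applies, or $\Phi_q=S_q+\mathbb R_+\bar x\subset C(q)$. This proves (10).

Choose an admissible $q$ with $\dim S_q$ maximal, and suppose that $u\in(C(q')\cap N)\setminus S_q$. Then $u\in\Phi_q$, so $u\in C(q)$ and $m_q(u)\ge2$, by (10) and (6). By (7),

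$$C(q_u)=T_uC(q),\qquad C((q_u)')=T_uC(q').$$

Passing to these tangent cones intersects the dual cones with $u^\perp$, which contains $N^\perp$. Thus $q_u$ is admissible. But $S_{q_u}$ contains $S_q$ and $u$, contradicting maximality.

It follows that $C(q)\cap N=C(q')\cap N=S_q\cap N$. By Lemma 1(a), the data have no gap over $C(q)$ or over $C(q')$. The two primal problems coincide by (10), so the two dual values are equal. Since $\bar y+M^\perp\subset N^\perp$, (9) shows that these are the dual values over $K$ and over $K'$. □

**Corollary 10** *If $C(p)$ is pointed and has property (B), then $C(p^{(k)})$ has (B) for every $k<\deg p$. In particular, $C(\sigma_d)\subset\mathbb R^n$, with $e=(1,\dots,1)$, has (B) for $1\le d\le n$.*

Proof. Apply Theorem 9 repeatedly; the last derivative cone is a half-space. For the second assertion, start from $p=\sigma_n$, whose cone is $\mathbb R_+^n$. □

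Let $3\le d\le n-1$. By (8), $\mathcal F(C(\sigma_d))$ consists of the faces of $\mathbb R^n_+$ of dimensions $2,\dots,d-1$. So $C(\sigma_d)$ has no facets and is not polyhedral. By Corollary 6, its dual has a nonpolyhedral nontrivial face. None of the general sufficient conditions recalled in the introduction applies to this cone.

Positive semidefinite $r\times r$ matrices behave differently. By (8), the infinitely many faces of rank two are faces of $C(\det^{(k)})$ for $k\le r-3$. By Proposition 4, all these cones fail (B).

## 5 Cones with prescribed faces and no duality gap

**Theorem 11** *Let $n\ge3$, and let $\Delta$ be a family of cones in $\mathbb R^n$. The following are equivalent.*

(a) *$\Delta=\mathcal F(K)$ for a proper, semialgebraic, facially exposed cone $K$ which has polyhedral nontrivial faces and property (B).*

(b) *$\Delta=\mathcal F(K)$ for a proper spectrahedral cone $K$ which has polyhedral nontrivial faces and property (B).*

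(c) *$\Delta\subset\mathcal F(\Pi)$ for some proper polyhedral cone $\Pi$, and $\Delta$ contains every face of dimension at least two of each of its members.*

Proof. (b)⇒(a). Spectrahedral cones are semialgebraic and facially exposed [8].

(a)⇒(c). The family $\Delta$ is finite by Proposition 4. Let $\Pi$ be the convex cone generated by its members and by $n$ linearly independent points of $K$. Then $\Pi\subset K$ is proper and polyhedral. Each member of $\Delta$ is a face of $K$ contained in $\Pi$, hence a face of $\Pi$. The last condition in (c) holds because a face of a face is a face.

(c)⇒(b). If $\Delta=\emptyset$, take the Lorentz cone. Otherwise write $\Pi=\{x\mid\ell_i(x)\ge0,\ 1\le i\le m\}$ with nonzero linear forms $\ell_i$; here $m\ge n$. For each $G\in\Delta$, take a linear form $\ell_G$ which is nonnegative on $\Pi$ and exposes $G$. Fix $e\in\operatorname{int}\Pi$, normalize all these forms to equal $1$ at $e$, and set

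$$p_G:=\ell_G^{\,m}\,\ell_1\cdots\ell_m,\qquad C_G:=C\big(p_G^{(m)}\big),\qquad K:=\bigcap_{G\in\Delta}C_G.$$

We have $C(p_G)=\Pi\subset K$, and $K$ is proper by (H2). Each $C_G$ is a linear preimage of $C(\sigma_m)\subset\mathbb R^{2m}$. Brändén [3] proved that the hyperbolicity cones of elementary symmetric polynomials are spectrahedral. Hence $K$ is spectrahedral. Also, (6) gives

$$\Pi\cap\operatorname{bd}C_G=G.\tag{11}$$

*The faces of $K$.* Let $F\in\mathcal F(K)$. A relative interior point of $F$ lies on the boundary of some $C_G$, so $F$ lies in a nontrivial face of $C_G$. By (H2) and (11), $F\subset G$. Thus $F$ is a face of $G$, and $F\in\Delta$.

Conversely, let $G\in\Delta$. By (11), $G\subset\operatorname{bd}K$, so $G$ lies in some $F\in\mathcal F(K)$. Since $F\subset\Pi$, the cone $G$ is a face of $F$, and hence of $K$. Therefore $\mathcal F(K)=\Delta$. In particular, all nontrivial faces of $K$ are polyhedral.

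*Property (B).* We verify (3). Let $(u,w)$ be linked, and take $x\in K_w$ and $y\in K_u^+$ with $\langle x,y\rangle>0$. Then $K_w\in\Delta$, and $u$ lies in a strictly smaller face of $K_w$. This is a face of $\Pi$ of dimension at most $n-2$. So at least two of the forms $\ell_i$ vanish at $u$.

Put $\Phi:=T_uK\cap w^\perp$. We have $K+\mathbb Ru=\bigcap_G(C_G+\mathbb Ru)$, so a point interior to every $T_uC_G$ is interior to $T_uK$. Hence a relative interior point of $\Phi$ lies on the boundary of some $T_uC_G$. For this $G$, the set $\Phi$ is contained in a face $\Psi\ne T_uC_G$ of $T_uC_G$. In particular $u\in\operatorname{bd}C_G$, and $u\in G$ by (11).

Up to a positive constant, $q:=(p_G)_u$ is the product of the linear factors of $p_G$ which vanish at $u$. Therefore, using (7),

$$\deg q\ge m+2,\qquad C(q)=\Pi+\mathbb Ru,\qquad T_uC_G=C(q^{(m)}).$$

So (H2) applies to $q$ with $k=m$. Let $S:=\operatorname{lin}(\Pi+\mathbb Ru)$. The functional $y$ is nonnegative on $\Pi+\mathbb Ru$, so it vanishes on $S$. Thus $x\in\Psi\setminus S$.

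If $\dim\Psi\ge\dim S+2$, then $\Psi\subset\Pi+\mathbb Ru$ by (H2). Otherwise $\Psi=S+\mathbb R_+x$, and the same inclusion holds because $x\in K_w\subset\Pi$. In both cases $\Phi\subset K+\mathbb Ru$. By Proposition 3, $K$ has (B). □

Neither semialgebraicity nor facial exposedness can be omitted from (a). The cone in Example 8 is facially exposed and has infinitely many facets. For the other assumption, take the cone over the convex hull of a ball in $\mathbb R^3$ and an exterior point. It is semialgebraic, and its nontrivial faces are rays and infinitely many two-dimensional cones. Its branch points lie on the ray over the exterior point, where the cone of feasible directions is closed. So it has (B) by Proposition 3.

Proposition 4 also applies to cones with nonpolyhedral faces, but the construction above does not produce such faces. This leaves the following question.

**Problem 12** Which finite families of cones, not necessarily polyhedral, are of the form $\mathcal F(K)$ for a proper hyperbolicity cone $K$ with property (B)?
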